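# The Exact Long-Block Error of Bayes-Optimal Joint Channel-and-Data Estimation in Quantized Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a receiver with low-precision ADCs can learn an i.i.d. Rayleigh channel from pilots and unknown data. The numbers of antennas, users and symbols grow proportionally, and then the block length per user, $\beta$, tends to infinity. We assume positive noise, a symmetric quantizer, square-QAM or Gaussian symbols, and a unique solution of the fixed-point equation for a known channel. We prove that $\beta$ times the channel mean square error of any estimator is asymptotically at least an explicit constant. This bound is attained when the number of pilots per user grows faster than $\beta^{7/8}$. Whenever data fill a positive fraction of the block, the constant is strictly larger than the replica prediction of Wen *et al.* The ratio is unbounded, even for QPSK with one-bit ADCs. For a positive pilot fraction, we also find the limiting loss of mutual information caused by the unknown channel.

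## I. Introduction

Coarse quantization makes large antenna arrays affordable, but it lengthens the training that they need. Joint channel-and-data (JCD) estimation addresses this by using the payload as additional training. Its value depends on how much an unknown data symbol reveals about the channel.

Wen *et al.* [1] gave fixed-point equations for the mean square error (MSE) of the Bayes-optimal JCD estimator. They used the nonrigorous replica calculation for matrix factorization in [2], whose status has since been debated. A perturbative expansion indicates that it omits relevant correlations [3]. For the symmetric version of the problem, however, such equations are conjectured to be exact in the phase where non-Gaussian factors can be recovered [4].

Rigorous results cover related problems. The Bayes error for a known channel is determined in [5]. Semi-blind Cramér–Rao bounds go back to [6], and their large-system limits are computed in [7] for unquantized outputs with Gaussian or deterministic data. For noiseless independent component analysis, [9] finds the optimal error up to constant factors. We know of no earlier determination of the constant in the Bayes error for an unknown channel with discrete data and quantized outputs in the proportional regime.

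We determine that constant for long blocks. Under the assumptions of Section II and the uniqueness condition (U) of Section III, our contributions are as follows.

- We compute the limiting spectrum of the Fisher information that one data vector carries about the channel.
- We prove a lower bound on the channel MSE, and a matching upper bound when the number of pilots per user grows faster than $\beta^{7/8}$. The effective training is the **harmonic mean** of the Fisher spectrum. The equations of [1] give its **arithmetic mean**, so the error they predict cannot be attained in long blocks with a positive fraction of data.
- For a positive pilot fraction, we obtain the long-block limit of the mutual information lost through not knowing the channel.

The upper bound has two parts. We first construct an estimator that uses a hint about the channel. We then show that a few held-out pilots can replace any hint of small mutual information.

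*Notations.* We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We regard $\mathbb C^{N\times K}$ as a real space with $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}U^HV$. For an operator on it, $\overline{\rm tr}$ is the trace divided by $2NK$. For a random matrix $U$, define
$$\mathcal C(U)D=2\,\mathsf E[\langle U,D\rangle U],\qquad\text{so that}\qquad \overline{\rm tr}\,\mathcal C(U)=\frac{\mathsf E\|U\|_F^2}{NK}.$$
A subscript $H$ on $\mathsf E$, $\mathsf{Var}$ or $\mathcal C$ denotes conditioning on $H$. Constants $C$ depend only on the antenna ratio, the noise level, the quantizer and the symbol laws. *Bessel's inequality* states that $|\mathsf E[r\xi^H]|^2\le\mathsf E|r|^2$ when the coordinates of $\xi$ are orthonormal in $L^2$.

## II. System Model

A base station with $N$ antennas receives $T=T_{\sf t}+T_{\sf d}$ symbols from each of $K$ users:
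$$\tilde Y=\mathsf Q_c(AX+\sigma W),\qquad A=H/\sqrt K,\qquad X=[X_{\sf t}\ X_{\sf d}].\tag{1}$$
The matrices $H,W,X_{\sf t},X_{\sf d}$ are independent. The entries of $H$ and $W$ are i.i.d. $\mathcal N_{\mathbb C}(0,1)$, and $\sigma>0$. The SNR is $1/\sigma^2$.

The map $\mathsf Q_c$ applies a scalar quantizer $\mathsf Q$ to each real and imaginary part. The thresholds $r_b$ form a finite nonempty set that is symmetric about zero. We label the bins in increasing order so that $\mathsf Q$ is odd almost everywhere.

The pilots $X_{\sf t}$ are known and the data $X_{\sf d}$ are unknown. Each matrix has i.i.d. entries of unit power, with i.i.d. symmetric real and imaginary parts. These parts are either Gaussian or take finitely many nonzero values. Every square QAM constellation is included, and the pilot and data laws may differ.

As in [1], $K\to\infty$ with
$$N/K\to\alpha,\qquad T_{\sf t}/K\to\beta_{\sf t},\qquad T_{\sf d}/K\to\beta_{\sf d},\qquad \beta=\beta_{\sf t}+\beta_{\sf d}.$$
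In the *long-block limit* we then let $\beta\to\infty$ with $\beta_{\sf t}/\beta\to\theta\in[0,1]$. Convergence in this limit means that the upper and lower limits in $K$ both converge to the stated value.

## III. Bayes-Optimal JCD Estimation

### A. Theoretical Foundation

The smallest channel error of any estimator is
$$\mathsf{mse}(H)=\frac1{NK}\mathsf E\big\|H-\mathsf E[H\mid\tilde Y,X_{\sf t}]\big\|_F^2.$$

Consider one column $y=\mathsf Q_c(Ax+\sigma w)$, and put $\xi=(w,x)$. For the analysis we add a weak observation $\zeta=\sqrt s\,\xi+n$, where $n$ has independent standard real Gaussian coordinates and $s\to0$. Define
$$S_{\sf t}=\mathsf E[wx^H\mid H,y,x],\qquad S_{\sf d}=\mathsf E[wx^H\mid H,y,\zeta]\tag{2}$$
for a pilot column and a data column, respectively.

The score of a column with respect to $H$ is $2/(\sigma\sqrt K)$ times the conditional mean of $wx^H$ given what is observed. A pilot column therefore has Fisher information $2\mathcal C_H(S_{\sf t})/(K\sigma^2)$. By Jensen's inequality, a data column has Fisher information at most $2\mathcal C_H(S_{\sf d})/(K\sigma^2)$. Both $\mathcal C_H(S_{\sf t})$ and $\mathcal C_H(S_{\sf d})$ are at most $\mathcal C(wx^H)=I$.

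### B. The Replica Prediction

Let $\mathsf{mmse}(\gamma)$ be the minimum MSE of a data symbol in complex Gaussian noise at SNR $\gamma$. Let $\Phi$ be the standard normal distribution function. For $q\in[0,1]$, put $v_q=\sigma^2+1-q$ and
$$\Psi_b(V)=\Phi\Big(\frac{\sqrt2r_b-V}{\sqrt{v_q}}\Big)-\Phi\Big(\frac{\sqrt2r_{b-1}-V}{\sqrt{v_q}}\Big),\qquad
\chi(q)=\sum_b\mathsf E\frac{\Psi_b'(V)^2}{\Psi_b(V)}.\tag{3}$$
Here $V\sim\mathcal N(0,q)$, and the outer bin edges are $\pm\infty$. The function $\chi$ is continuous and satisfies $0<\chi(q)\le1/v_q$. Write $J=\chi(1)$.

Propositions 1 and 2 of [1] predict that $\mathsf{mse}(H)\to1-q_H$, where
$$\frac1{1-q_H}=1+\beta_{\sf t}\chi(q_H)+\beta_{\sf d}q_X\chi(q_Hq_X),\qquad 1-q_X=\mathsf{mmse}\big(\alpha q_H\chi(q_Hq_X)\big).\tag{4}$$
For a known channel, the second equation becomes
$$1-q=\mathsf{mmse}(\alpha\chi(q)).\tag{5}$$

**Condition (U).** Equation (5) has exactly one solution in $[0,1]$.

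Section V-B verifies (U) for Gaussian data at every SNR and for QPSK up to 7.6 dB. Both cases allow every $\alpha$ and every quantizer of Section II.

Suppose that (U) holds and that $\beta_{\sf t}$ stays away from zero. Then $q_H$ and $q_X$ stay away from zero. As $\beta\to\infty$, every solution of (4) therefore has $q_H\to1$ and $q_X\to q$. The prediction becomes
$$\beta(1-q_H)\longrightarrow\Gamma_{\rm RS}(\theta)=\frac1{\theta J+(1-\theta)q\chi(q)}.\tag{6}$$

## IV. Performance Analysis

### A. Parameters of Proposition 1

For a solution $q$ of (5), set
$$m=1-q,\quad \chi=\chi(q),\quad \gamma=\alpha\chi,\quad d=\frac{\chi}{1-m\chi},\quad \lambda=\frac1m-\gamma.\tag{7}$$
Comparison with linear estimation shows that $\lambda=1$ for Gaussian data and $\lambda>1$ for a finite alphabet. With $R=(\lambda I+dA^HA)^{-1}$, define
$$F_A(D)=d\lambda(\lambda I+dAA^H)^{-1}D\,(I-R)+d^2AR\,D^HAR,\tag{8}$$
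$$a(u)=\frac{d\lambda}{\lambda+du},\qquad b(u)=1-\frac1{\lambda+du},\qquad c(u)=\frac{d^2u}{(\lambda+du)^2}.$$

Let $a_i,b_i,c_i$ be these functions at the squared singular values of $A$, padded with zeros. In the singular bases,
$$F_A(D)_{ij}=a_ib_jD_{ij}+\sqrt{c_ic_j}\,\overline{D_{ji}}.\tag{9}$$
Thus $F_A$ splits into real blocks of size at most two. Since
$$a(u)b(u)-c(u)=\frac{d(\lambda-1)}{\lambda+du},$$
these blocks are positive semidefinite. They are uniformly positive definite if $\lambda>1$ and $\|A\|$ is bounded.

Let $\mu$ and $\tilde\mu$ be the limiting Marchenko–Pastur laws of $A^HA$ and $AA^H$. Inverting the blocks shows that the spectral law of $F_A$ converges to the law $\nu$ given, for $z>0$, by
$$\int\frac{\nu({\rm d}f)}{z+f}=\iint\frac{z+a(v)b(u)}{[z+a(u)b(v)][z+a(v)b(u)]-c(u)c(v)}\,\tilde\mu({\rm d}u)\,\mu({\rm d}v).\tag{10}$$
Our constant is
$$\Gamma(\theta)=\int\frac{\nu({\rm d}f)}{\theta J+(1-\theta)f}.\tag{11}$$
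It is finite unless $\theta=0$ and the data are Gaussian.

### B. Analytical Results

**Proposition 1.** *Assume (U), and let $\beta\to\infty$ with $\beta_{\sf t}/\beta\to\theta$. Then*
$$\liminf_{\beta\to\infty}\,\liminf_{K\to\infty}\ \beta\,\mathsf{mse}(H)\ge\Gamma(\theta).$$
*If also $\beta_{\sf t}/\beta^{7/8}\to\infty$, then $\beta\,\mathsf{mse}(H)\to\Gamma(\theta)$ in the long-block limit.*

*Proof:* See Appendices C and D. ∎

The proof rests on the following description of a single column, which does not need (U).

**Proposition 2.** *For a pilot column,*
$$\mathsf E\,\overline{\rm tr}\,\big|\sigma^{-2}\mathcal C_H(S_{\sf t})-JI\big|\to0.$$
*For a data column, there is a choice $s=s_K\to0$ with the following property. Every sequence of dimensions has a subsequence along which, for some solution $q$ of (5),*
$$\mathsf E\,\overline{\rm tr}\,\big|\sigma^{-2}\mathcal C_H(S_{\sf d})-F_A\big|\to0.$$

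*Proof:* See Appendices A and B. ∎

A pilot is thus asymptotically equally informative in all directions of channel space, whereas a data vector is not.

**Proposition 3.** *Assume (U). Then $\Gamma(\theta)>\Gamma_{\rm RS}(\theta)$ for every $\theta<1$.*

*Proof:* Taking traces in (16) below gives $\int a\,{\rm d}\tilde\mu=\chi$ and $\int b\,{\rm d}\mu=q$. By (9), $\nu$ has mean $q\chi$ and second moment at least $\int a^2{\rm d}\tilde\mu\int b^2{\rm d}\mu$. The latter exceeds $(q\chi)^2$ because $a$ is not constant. Apply the strict Jensen inequality to (11). ∎

**Example 1 (QPSK with one-bit ADCs).** For $\lambda>1$, letting $z\downarrow0$ in (10) gives
$$\Gamma(0)=\frac{\lambda}{d(\lambda-1)}\iint\frac{\lambda-1+du}{\lambda-1+\frac{du}{\lambda+du}+\frac{dv}{\lambda+dv}}\,\tilde\mu({\rm d}u)\,\mu({\rm d}v).\tag{12}$$
Fix $\alpha\ge1$ and let $\sigma\to\infty$, so that $\gamma\sim2\alpha/(\pi\sigma^2)$. With $Z\sim\mathcal N(0,1)$,
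$$\mathsf{mmse}(\gamma)=e^{-\gamma/2}\,\mathsf E\operatorname{sech}(\sqrt\gamma Z)=1-\gamma+\gamma^2-\tfrac53\gamma^3+O(\gamma^4).$$
Hence $\lambda-1\sim\frac23\gamma^3$ and $d\sim\gamma/\alpha$. The integrand in (12) is bounded and tends to $u/(u+v)$. Since $\tilde\mu=(1-1/\alpha)\delta_0+\mu/\alpha$, the integral tends to $1/(2\alpha)$. Therefore
$$\Gamma(0)\sim\frac{3}{4\gamma^4},\qquad\text{whereas}\qquad\Gamma_{\rm RS}(0)\sim\frac{\alpha}{\gamma^2}.$$
With a vanishing pilot fraction, such as $\beta_{\sf t}=\beta^{9/10}$, the true constant grows as $\mathrm{SNR}^{-4}$. The predicted constant grows only as $\mathrm{SNR}^{-2}$.

**Example 2 (Gaussian data).** For $\alpha\ge1$, each two-dimensional block in (9) is singular, and $\nu$ has an atom of mass $1/(2\alpha)$ at zero. This is the classical unitary ambiguity of blind estimation [8]. Thus $\Gamma(\theta)\ge1/(2\alpha\theta J)$, while (6) stays bounded as $\theta\to0$.

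The same spectrum determines the cost in mutual information. The next result is an analogue of the fixed-dimensional expansion of Clarke and Barron [10].

**Proposition 4.** *Assume (U) and $\theta>0$. In the long-block limit,*
$$\frac{I(X_{\sf d};\tilde Y\mid H,X_{\sf t})-I(X_{\sf d};\tilde Y\mid X_{\sf t})}{NK}\longrightarrow\int\log\frac{J}{\theta J+(1-\theta)f}\,\nu({\rm d}f).$$

*Proof:* See Appendix E. ∎

## V. Discussions

### A. Accuracy of the Replica Prediction

Put $\varkappa=[1+d(1+\sqrt\alpha)^2]/\lambda$. By (9), $\nu$ is supported in $d(1+O(\varkappa))$. For small $\varkappa$, expansion about its mean gives
$$\Gamma(\theta)/\Gamma_{\rm RS}(\theta)=1+O(\varkappa^2).$$
Since $\lambda=1/m-\gamma$, the correction is very small when the data can be detected reliably. This is consistent with the agreement reported in [1] for QPSK at low symbol error rates.

### B. The Uniqueness Condition

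The functions in (3) satisfy $\partial_q\Psi_b=-\Psi_b''/2$ and $\sum_b\Psi_b=1$. With $\ell_b=-(\log\Psi_b)''$, differentiation gives
$$\chi(q)=\mathsf E\sum_b\Psi_b\ell_b,\qquad \chi'(q)=\mathsf E\sum_b\Psi_b\ell_b^2.$$
The quantity $v_q\ell_b$ is one minus the variance of a standard normal restricted to an interval, so it lies in $[0,1]$. Hence $v_q\chi(q)$ is nonincreasing. Equation (5) is equivalent to
$$\gamma\big(\sigma^2+\mathsf{mmse}(\gamma)\big)=\alpha v_q\chi(q),\qquad q=1-\mathsf{mmse}(\gamma).$$
Thus (U) holds whenever the left side is strictly increasing in $\gamma$. This is always the case for Gaussian data. For QPSK,
$$|\mathsf{mmse}'(\gamma)|=e^{-\gamma/2}\,\mathsf E\operatorname{sech}^3(\sqrt\gamma Z)\le\min\Big\{\mathsf{mmse}(\gamma),\ e^{-\gamma/2}\sqrt{\pi/(8\gamma)}\Big\}.$$
It suffices that $\sigma^2$ exceed the maximum of $(\gamma-1)e^{-\gamma/2}\sqrt{\pi/(8\gamma)}$. This maximum occurs at $\gamma=1+\sqrt2$ and is below $0.171$, which covers SNRs up to 7.6 dB.

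## VI. Conclusion

Under (U), and with $\beta_{\sf t}\gg\beta^{7/8}$, we determined the leading term of the Bayes-optimal channel error for long blocks. It is larger than the replica prediction whenever data fill a positive fraction of the block. The gap is small when detection is reliable, and it can be arbitrarily large otherwise.

We have not determined the error at finite $\beta$, the error of the data estimates, or whether fewer pilots suffice to attain the bound. Our estimator is not claimed to be computationally efficient.

## Appendix A: Concentration for One Data Column

Hats denote conditional means given $(H,y,\zeta)$, and $e=(e_w,e_x)=\xi-\hat\xi$. In this appendix, vectors are written in real coordinates. Conditionally on $H$, every unit linear form in $\xi$ has bounded moments of each order. By Jensen's inequality, the same holds for $\hat\xi$.

Adding a weak observation to obtain concentration is a standard device [11]. We use three known facts:

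- For an observation $\sqrt s\,v+n$ of a real vector $v$, the mutual information has derivative in $s$ equal to half the minimum MSE [12].
- The minimum MSE has derivative $-\mathsf E\|\mathsf{Cov}(v\mid\text{observations})\|_F^2$ [13]. Both identities also hold with other observations independent of $n$.
- Under a product measure on $O(K)$ coordinates, two events of probability at least $\delta$ contain points that differ in $O_\delta(\sqrt K)$ coordinates [14].

**Lemma 1.** *There is a choice $s=s_K\to0$ such that:*

1. *$\mathsf E\|\mathsf{Cov}(\xi\mid H,y,\zeta)\|_F^2=o(K^2)$.*
2. *$\sup_{\|D\|\le1}\mathsf{Var}_H(\hat\xi^TD\xi)=o(K^2)$ in probability.*
3. *$|e_x|^2/K$ and $|e_w|^2/K$ differ from their means by $o(1)$ in probability.*

*The same $s$ works when one row or one column of $A$ is deleted.*

*Proof:* The function $\mathcal E(s)=\mathsf E|e|^2$ is nonincreasing and $O(K)$. Hence some $s_0\in[K^{-1/8},K^{-1/16}]$ has $\mathcal E(s_0)-\mathcal E(4s_0)=O(K/\log K)$. By the derivative identity, some $s\in[s_0,2s_0]$ satisfies part 1 and
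$$\mathcal E(s)-\mathcal E(2s)=o(K).\tag{13}$$
Applying this argument to the sum of the errors of the three systems gives a common $s$.

With probability tending to one, $\|A\|\le C$ and both estimates hold conditionally on $H$. Fix such an $H$.

*Concentration of the likelihood.* Consider any observation $\zeta=M\xi+n$ of dimension $O(K)$ with $\|M\|\le1$. Let $\varphi$ be the standard Gaussian density, and put
$$\Omega(y,\zeta)=\log\frac{p(y,\zeta\mid H)}{\varphi(\zeta)}.$$
This function is convex in $\zeta$, with gradient $M\hat\xi$. Let $\mathcal V$ be the size of a Hamming ball of radius $r=K^{5/6}\log^3K$ in the output space. With probability tending to one, the following hold:

- Every coordinate of $(\xi,n)$ has magnitude at most $\log K$, and $|\hat\xi|\le\sqrt K\log K$.
- At most $K^{5/6}\log K$ quantizer inputs lie within $K^{-1/6}$ of a threshold.
- Every $y'$ within distance $r$ of $y$ satisfies $p(y'\mid\zeta)\le K\mathcal V\,p(y\mid\zeta)$.

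The last item follows from Markov's inequality, since the sum of $p(y'\mid\zeta)/p(y\mid\zeta)$ over the ball has mean at most $\mathcal V$.

Take two such configurations $(\xi,n)$ that differ in $O(\sqrt K)$ coordinates. Their Euclidean distance is $O(K^{1/4}\log K)$, so their outputs differ in at most $r$ places. Hence
$$\Omega(y',\zeta')\ge\Omega(y,\zeta')-\log(K\mathcal V)\ge\Omega(y,\zeta)-O(K^{5/6}\log^4K).$$
By the third fact above, $\Omega$ is within $o(sK)$ of its median in probability, uniformly in $M$.

*Part 2.* For $0\preceq D\preceq I$, add a further observation $\zeta_1=\sqrt sD^{1/2}\xi+n_1$. This changes $\Omega$ by
$$\Lambda+\sqrt s\,\zeta_1^TD^{1/2}\hat\xi-\frac s2\hat\xi^TD\hat\xi,\qquad
\Lambda=\log\frac{p(\zeta_1\mid y,\zeta)}{\varphi(\zeta_1-\sqrt sD^{1/2}\hat\xi)}.\tag{14}$$
The new observation is a degraded version of an isotropic one at SNR $s$. The information identity and (13) therefore give
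$$\mathsf E_H\Lambda=\frac s2\mathsf E_H[e^TDe]-I(\xi;\zeta_1\mid y,\zeta)=o(sK).$$
The negative part of a log-likelihood ratio has mean at most one, so $\mathsf E_H|\Lambda|=o(sK)$.

Part 1 gives $\hat\xi^TDe=o(K)$ in probability for any bounded $D$. Thus (14) equals $\frac s2\hat\xi^TD\hat\xi+o(sK)$. Both versions of $\Omega$ concentrate, so $\hat\xi^TD\hat\xi/K$ concentrates, uniformly in $D$. For general $D$, write its symmetric part as a difference of positive semidefinite matrices. The moment bounds then give part 2.

*Part 3.* It remains to show that the errors conditional on $H$ concentrate over $H$. Replacing $H$ by $H'$ is equivalent to shifting $w$ by $(A'-A)x/\sigma$, with a compensating shift of $n$. The relative entropy of these shifts is at most $C\|H-H'\|_F^2/K$.

Estimators may be confined to a ball of radius $C\sqrt K$ at a cost of $o(K)$. The conditional minimum errors therefore differ by $o(K)$ whenever $\|H-H'\|_F\le\log K$. By Gaussian concentration, any two sets of channels with probabilities bounded away from zero contain such a pair for large $K$. ∎

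## Appendix B: Proof of Proposition 2

We return to complex notation. Pass to a subsequence on which $\mathsf E|e_x|^2/K$ and $\mathsf E|\hat w|^2/(N\sigma^2)$ converge in all three systems of Lemma 1. Call the limits for the full system $m=1-q$ and $\chi$.

**Step 1: Deleting a row or a column.** A superscript $\circ$ marks the reduced system. Under the reference law $P^\circ$, it has its standard distribution and is independent of the deleted vector $h$ and the deleted coordinate of $\xi$. The deleted entry of $\zeta$ can be replaced by independent noise at a total variation cost $O(\sqrt s)$, so it does not affect the limits below.

If $h^H$ is the last row of $A$, the full system adds the output $y_N=\mathsf Q_c(h^Hx+\sigma w_N)$.

If $h$ is the last column, put $w^\circ=w+hx_K/\sigma$, so that $y=\mathsf Q_c(A^\circ x^\circ+\sigma w^\circ)$. The true law then has density $LL'$ with respect to $P^\circ$, where
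$$L=\exp\big(2\operatorname{Re}(\bar x_Kh^Hw^\circ)/\sigma-\alpha|x_K|^2/\sigma^2\big).$$
The factor $L'$ accounts for $|h|^2-\alpha$ and for a shift of $n$ by $\sqrt s\,hx_K/\sigma$. It tends to one in probability, and in $L^2$ on sets where $|x_K|+|h|$ is bounded. The relative entropies in both directions are bounded. Hence the two laws are mutually contiguous and $LL'$ is uniformly integrable.

In the row case, the true law is likewise mutually contiguous with the law in which $y_N$ is independent and uniform. Indeed, the bin probabilities are bounded below when $h^Hx$ is bounded.

By part 3 of Lemma 1, the normalized errors converge in probability to constants. By contiguity, each optimal estimator, confined to a ball of radius $C\sqrt K$, has the same limiting error under the other law. The reduced systems therefore also have limits $m$ and $\chi$.

**Step 2: Scalar channels.** Let $v=x$ in the row case and $v=w^\circ/\sigma$ in the column case. Put
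$$p=h^H\hat v^\circ,\qquad z=h^H(v-\hat v^\circ).$$
By Lemma 1, the errors of two posterior draws have concentrated norms and inner product $o(K)$. Under $P^\circ$, their projections on $h$ are thus asymptotically independent Gaussians. Computing the first two moments of the conditional characteristic function shows that the law of $z$, given $H$ and the reduced observations, converges in probability to that Gaussian. This is the argument of Diaconis and Freedman [15].

Bayes' rule and uniform integrability now reduce the posterior means to those of the following scalar models. Below, $\simeq$ denotes a difference that tends to zero in probability.

*Row.* The limiting variables $p,z,w_N$ are independent proper Gaussians with variances $q,m,1$. Put
$$u=z+\sigma w_N,\qquad g=\mathsf E[u\mid p,\mathsf Q_c(p+u)]/v_q.$$
Then $\hat w_N/\sigma\simeq g$ and $h^He_x\simeq z-mg$. In particular, $\chi=\mathsf E|g|^2=\chi(q)$.

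*Column.* Put $\gamma=\alpha\chi$ and $\gamma'=\alpha/\sigma^2-\gamma$. Tilting by $L$ gives
$$p=\gamma x_K+\sqrt\gamma Z,\qquad z=\gamma'x_K+\sqrt{\gamma'}Z',$$
where $Z,Z'$ are independent standard complex Gaussians. With $\eta=\mathsf E[x_K\mid p]$, we get $\hat x_K\simeq\eta$ and $h^H\hat w/\sigma\simeq p-\gamma\eta$. In particular, $m=\mathsf{mmse}(\gamma)$.

Thus $q$ solves (5), and $q,m,\gamma,\gamma'$ are all positive.

**Step 3: Second moments.** Consider the vectors
$$r^{\rm row}=\hat w/\sigma-d(Ae_x+\sigma w),\qquad r^{\rm col}=\lambda e_x-x+A^H\hat w/\sigma.$$
By Step 2, their last coordinates are asymptotic to
$$(1+dm)g-du\qquad\text{and}\qquad (x_K-\eta)/m-x_K+\sqrt\gamma Z.$$
The first is uncorrelated with $p,z,w_N$, because the linear part of $g$ is $\chi u$ and $(1+dm)\chi=d$. The second has correlation $1-1=0$ with $x_K$ and $-\gamma+\gamma=0$ with $p$. It is then also uncorrelated with $z$. Correlations with the conjugate variables vanish, because the model is invariant under multiplication by the imaginary unit.

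We transfer this scalar orthogonality to whole vectors by a version of the argument of Hall and Li [16]. Let $\psi(p,z)$ be bounded and Lipschitz. Let $\psi_1$ be its Hermite component of degree one under the limiting Gaussian law for $P^\circ$. We claim that
$$\limsup_K\ \mathsf E^\circ\big|\mathsf E^\circ_H[\psi\,\xi^{\circ H}]\big|^2\le C\|\psi_1\|_{L^2}^2,\qquad \mathsf E_H^\circ\psi-\mathsf E^\circ\psi\to0\ \text{ in }L^2.\tag{15}$$

To prove this, replace $\hat v^\circ$ and $v-\hat v^\circ$ by nearby linear combinations having exactly the limiting Gram matrix. Discard the event of vanishing probability on which this is not possible. By Bessel's inequality, these changes cost $o(1)$. The constant component of $\psi$ contributes $o(1)$, and Bessel's inequality bounds the linear component.

For the remainder $\psi_{\ge2}$, take two copies of the reduced system that are independent given $H^\circ$, and integrate over their common $h$. Their projections are jointly Gaussian, with a cross-correlation matrix $B$ satisfying $\mathsf E\|B\|^4=O(K^{-2})$. Hermite components of degree $k$ have correlation at most $\|B\|^k$. The contribution of $\psi_{\ge2}$ is therefore at most
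$$\|\psi\|_{L^2}^2\,\mathsf E\big[\|B\|^2\,|\xi^{\circ H}\xi^{\circ\prime}|\big]=O(K^{-1/2}).$$
The same computation without $\xi^\circ$ proves the second statement in (15).

Now approximate either scalar residual within $\delta$ in $L^2$ by a compactly supported Lipschitz function $r_\delta$ of its three variables. The true residuals have bounded fourth moments. By Bessel's inequality, the replacement therefore changes their correlation vectors by at most $\delta+o(1)$ in $L^2$.

Integrate out $w_N$ from $r_\delta$, or $x_K$ from $r_\delta L$. The resulting $\psi$ has $\|\psi_1\|_{L^2}=O(\delta)$. The first statement in (15) controls the remaining coordinates, and Bessel's inequality removes the factor $L'$. The second statement, applied after multiplying $r_\delta$ by $\bar w_N$ or $\bar x_K$, controls the deleted coordinate. Letting $\delta\to0$ and using exchangeability gives
$$\mathsf E_H[r^{\rm row}\xi^H]\approx0,\qquad \mathsf E_H[r^{\rm col}x^H]\approx0.$$
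Here $\approx$ denotes an expected squared Frobenius error of $o(K)$.

Let $\Sigma=\mathsf E_H[\hat\xi\xi^H]=\mathsf E_H[\hat\xi\hat\xi^H]$. These relations read
$$\Sigma_{wx}\approx\sigma dA(I-\Sigma_{xx}),\qquad \Sigma_{ww}\approx\sigma d(\sigma I-A\Sigma_{xw}),\qquad \lambda(I-\Sigma_{xx})+A^H\Sigma_{wx}/\sigma\approx I.$$
Solving them gives
$$\Sigma_{xx}\approx I-R,\qquad \Sigma_{wx}\approx\sigma dAR,\qquad \Sigma_{ww}\approx\sigma^2d\lambda(\lambda I+dAA^H)^{-1}.\tag{16}$$
Resolvent forms of this kind are familiar from the adaptive TAP approximation [17].

**Step 4: Fourth moments.** Use real coordinates, and put $\Sigma'=\mathsf E_H[\hat\xi\xi^T]$. Let $k,i$ index coordinates of $w$, and let $l,j$ index coordinates of $x$. Define
$$\mathcal T_{klij}=\mathsf E_H[\hat w_k\hat x_lw_ix_j]-\Sigma'_{ki}\Sigma'_{lj}-\Sigma'_{kj}\Sigma'_{li}.$$
Bessel's inequality for the products $w_ix_j$ gives $\|\mathcal T\|_F=O(K)$. We show that $\|\mathcal T\|_F=o(K)$ in probability.

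Arrange $\mathcal T$ as a matrix in the four ways $(k|lij)$, $(kij|l)$, $(ki|lj)$ and $(kj|li)$. The first two have operator norm $O(\sqrt K)$. To see this, contract the single index with a unit vector and apply Bessel's inequality again.

The other two have operator norm at most
$$C+\sup_{\|D\|_F\le1}\mathsf{Var}_H(\hat\xi^TD\xi).$$
Split the singular values of $D$ at $t/\sqrt K$. By Lemma 1, the small ones contribute a standard deviation of $t\cdot o(\sqrt K)$. The large ones sum to at most $\sqrt K/t$, so they contribute at most $C\sqrt K/t$. Since $t$ is arbitrary, all four operator norms are $o(K)$.

Let $\|\cdot\|_4$ be the Schatten norm. For independent symmetric variables $\varepsilon_i$ with bounded fourth moments, expansion of the trace gives
$$\mathsf E\Big\|\sum_i\varepsilon_iB_i\Big\|_4^4\le C\Big\|\sum_iB_iB_i^T\Big\|_F^2+C\Big\|\sum_iB_i^TB_i\Big\|_F^2.$$
This is the fourth-moment noncommutative Khintchine inequality [18]. Apply it to $w$ and then to $x$ in $B=\sum_{i,j}\mathcal T_{\cdot\cdot ij}w_ix_j$. It bounds $\mathsf E_H\|B\|_4^4$ by the fourth powers of the Schatten norms of the four arrangements. Hence
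$$\mathsf E_H\|B\|^4\le\|\mathcal T\|_F^2\cdot o(K^2)=o(K^4).$$

Now pair the definition of $\mathcal T$ with $\mathcal T$ itself:
$$\|\mathcal T\|_F^2\le\mathsf E_H\big[|\hat w|\,\|B\|\,|\hat x|\big]+o(K)\|\Sigma'\|_F^2=o(K^2).$$

**Step 5: The data operator.** By the tower property, $\mathcal C_H(S_{\sf d})D=2\mathsf E_H[\langle wx^H,D\rangle S_{\sf d}]$. Lemma 1 gives $\mathsf E\|S_{\sf d}-\hat w\hat x^H\|_F^2=o(K^2)$. Replacing $S_{\sf d}$ by $\hat w\hat x^H$ therefore costs $o(1)$ in expected normalized trace norm.

Step 4 evaluates the resulting fourth moments. The complex pseudo-covariances vanish by the symmetry used in Step 3, and we obtain the operator
$$D\longmapsto\Sigma_{ww}D\Sigma_{xx}+\Sigma_{wx}D^H\Sigma_{wx}.$$
Substituting (16) gives $\sigma^2F_A$.

**Step 6: The pilot operator.** Given $(H,x)$, the real coordinates of $\mathsf E[w\mid H,x,y]$ are independent and centered. Their variances are $\iota(\operatorname{Re}z_i)$ and $\iota(\operatorname{Im}z_i)$, where $z=Ax$ and $\iota$ is bounded and continuous. Thus
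$$\langle D,\mathcal C_H(S_{\sf t})D\rangle=2\sum_i\mathsf E_H\big[\iota(\operatorname{Re}z_i)(\operatorname{Re}(Dx)_i)^2+\iota(\operatorname{Im}z_i)(\operatorname{Im}(Dx)_i)^2\big].$$
The operator is block diagonal over the rows of $D$. Replacing $\iota$ by its mean changes each block by $O(1)$ in Frobenius norm, by Bessel's inequality for the centered quadratic monomials in $x$. By the central limit theorem, these means tend to $\sigma^2J/2$. ∎

## Appendix C: The Lower Bound in Proposition 1

Write
$$H=\sqrt{1-\epsilon^2}\,H_0+\epsilon\Delta,\tag{17}$$
where $H_0$ and $\Delta$ are independent standard complex Gaussian matrices. Put $A_0=H_0/\sqrt K$. Let $\mathsf{mse}_\epsilon\le\mathsf{mse}(H)$ be the minimum error when $H_0$ is also known.

The van Trees inequality [19] states that the second-moment matrix of the error dominates the inverse of the prior information plus the mean Fisher information. It applies given $H_0$, since the prior is Gaussian and the likelihood is smooth with bounded information. By Section III-A,
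$$\mathsf{mse}_\epsilon\ge\mathsf E\,\overline{\rm tr}\Big(\epsilon^{-2}I+\frac1{K\sigma^2}\mathsf E\big[T_{\sf t}\mathcal C_H(S_{\sf t})+T_{\sf d}\mathcal C_H(S_{\sf d})\mid H_0\big]\Big)^{-1}.\tag{18}$$

The resolvent identity gives $\|F_A-F_{A_0}\|\le C\|A-A_0\|$. Also, $\mathsf E[\|A-A_0\|\mid H_0]\le C\epsilon$ with probability tending to one. Proposition 2 and (U) now yield
$$\liminf_K\mathsf{mse}_\epsilon\ge\int\frac{\nu({\rm d}f)}{\epsilon^{-2}+\beta_{\sf t}J+\beta_{\sf d}(f+C\epsilon)}.\tag{19}$$
Take $\epsilon^{-2}=\sqrt\beta$, multiply by $\beta$, and apply Fatou's lemma. ∎

## Appendix D: The Upper Bound in Proposition 1

We may assume $\Gamma(\theta)<\infty$. Fix $\delta\in(0,1/2)$, and hold out $T_{\sf v}=\lfloor\delta T_{\sf t}\rfloor$ pilot columns, with symbols $X_{\sf v}$ and outputs $V$. Let $\mathcal A$ consist of all pilot symbols and all other outputs.

**Step 1: A hint.** Use (17). For each retained column $t$, put
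$$u_t=\frac{x_t}{|x_t|},\qquad \varsigma^2=\sigma^2+\epsilon^2,\qquad \rho=\frac\epsilon\varsigma,\qquad w_t'=\frac{\epsilon\Delta u_t+\sigma w_t}{\varsigma},$$
$$y_t'=\mathsf Q_c\big(\sqrt{1-\epsilon^2}A_0x_t+\varsigma w_t'\big).$$
Each such column follows the one-column model with channel $H_0$, noise variance $\varsigma^2/(1-\epsilon^2)$ and rescaled thresholds.

The hint $G$ consists of $H_0$, the outputs $y_t'$, and the observations $\zeta_t=\sqrt s\,(w_t',x_t)+n_t$ for the data columns. Here $s$ is given by Proposition 2 for the perturbed model.

An entry of $y_t'$ differs from the actual output with probability $O(K^{-1/2})$. The modified outputs thus have conditional entropy $o(K^2)$. The $\zeta_t$ carry $O(sKT)=o(K^2)$ nats. Finally, $H_0$ is a Gaussian observation of $H$ at SNR below $\epsilon^{-2}$. Hence
$$I(H;G\mid\mathcal A)\le\epsilon^{-2}\,\mathsf E\|H-\mathsf E[H\mid\mathcal A]\|_F^2+o(K^2).\tag{20}$$

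**Step 2: An estimator that uses the hint.** We use a form of Le Cam's one-step estimator. Condition on $H_0$. Let $S_t$ be the conditional mean of $w_t'u_t^H$, given $(y_t',x_t)$ for a pilot or $(y_t',\zeta_t)$ for data. Put $P_t=\mathcal C(S_t)$ and $P=\sum_tP_t$. Define
$$\hat\Delta=\rho(I+\rho^2P)^{-1}\sum_tS_t,\qquad \hat H_G=\sqrt{1-\epsilon^2}H_0+\epsilon\hat\Delta.$$

Since $\mathsf ES_t=0$ and $\mathsf E[\Delta\mid x_t,w_t']=\rho w_t'u_t^H$, the Hermite expansion in $\Delta$ has the form
$$\mathsf E[S_t\mid\Delta]=\rho P_t\Delta+r_t,$$
where $r_t$ contains only degrees at least two.

To bound $r_t$, expand $\mathsf E[S_t\mid x_t,w_t']$ in Hermite polynomials of $w_t'$. Conditioning on $\Delta$ preserves the degree. Take two copies of the column that are independent given $\Delta$, with symbols $x,\tilde x$ and directions $u,\tilde u$. Given the symbols, their noise vectors have correlation of modulus $\rho^2|u^H\tilde u|$.

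Put $\omega(x)^2=\mathsf E[\|S_t\|_F^2\mid x]$, so that $\mathsf E\,\omega^2\le N$. Then
$$\mathsf E\|r_t\|_F^2\le\rho^4\,\mathsf E\big[|u^H\tilde u|^2\omega(x)\omega(\tilde x)\big]\le\rho^4\big(\mathsf E|u^H\tilde u|^4\big)^{1/2}N\le C\rho^4.$$

The columns are independent given $\Delta$. Hence $Z=\sum_t(S_t-\mathsf E[S_t\mid\Delta])$ satisfies $\mathcal C(Z)\preceq P$. We have
$$\Delta-\hat\Delta=(I+\rho^2P)^{-1}\Big(\Delta-\rho Z-\rho\sum_tr_t\Big),$$
and the three terms in parentheses are uncorrelated. It follows that
$$\frac{\mathsf E\|H-\hat H_G\|_F^2}{NK}\le\epsilon^2\,\mathsf E\,\overline{\rm tr}(I+\rho^2P)^{-1}+C\beta^2\epsilon^8.$$

Replacing $\sqrt Ku_t$ by $x_t$ changes $KP_t$ by $o(1)$ in normalized trace norm. Proposition 2 therefore gives
$$\limsup_K\frac{\mathsf E\|H-\hat H_G\|_F^2}{NK}\le\sup\int\frac{\nu_\epsilon({\rm d}f)}{\epsilon^{-2}+(1-\delta)\beta_{\sf t}J_\epsilon+\beta_{\sf d}f}+C\beta^2\epsilon^8.\tag{21}$$
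Here $J_\epsilon$ and $\nu_\epsilon$ belong to the perturbed model, and the supremum is over its solutions of (5). We have dropped a favorable factor $1/(1-\epsilon^2)$ from the last two terms of the denominator.

By continuity and (U), all these solutions tend to $q$ as $\epsilon\to0$. Thus $J_\epsilon\to J$, and the corresponding operators (8) converge in norm.

**Step 3: Removing the hint.** The next lemma uses the information bound on selection bias of Russo and Zou [20] and Xu and Raginsky [21]. Write $\|U\|_{L^2}^2=\mathsf E\|U\|_F^2$.

**Lemma 2.** *Let $V$ and $G$ be independent given $(H,\mathcal A)$. Let $H_{\sf v}$ be a function of $(\mathcal A,V)$, and put $\bar H=\mathsf E[H_{\sf v}\mid H,\mathcal A]$. Suppose that, for all $U$,*
$$\mathsf E\big[e^{\langle H_{\sf v}-\bar H,U\rangle}\mid H,\mathcal A\big]\le e^{v\|U\|_F^2/2}.$$
*Then every estimator $\hat H_G$ based on $(\mathcal A,G)$ satisfies*
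$$\|H-\mathsf E[H\mid\mathcal A,V]\|_{L^2}\le\|H-\hat H_G\|_{L^2}+2\|\bar H-H\|_{L^2}+2\sqrt{2v\,I(H;G\mid\mathcal A)}.$$

*Proof:* The receiver draws an artificial hint $G'$ from the law of $G$ given $(\mathcal A,V)$. Then $H_{\sf v}-\hat H_{G'}$ and $H_{\sf v}-\hat H_G$ have the same distribution. Put $E=H_{\sf v}-\bar H$ and $U=\bar H-\hat H_{G'}$. Expanding both squared norms and using conditional independence gives
$$\|U\|_{L^2}^2+2\,\mathsf E\langle E,U\rangle=\|\bar H-\hat H_G\|_{L^2}^2.$$
Moreover,
$$I(V;G'\mid H,\mathcal A)\le I(V,H;G'\mid\mathcal A)=I(V;G\mid\mathcal A)\le I(H;G\mid\mathcal A)=:I_0.$$
The variational formula for relative entropy gives, for every $t>0$,
$$-t\,\mathsf E\langle E,U\rangle-\tfrac12vt^2\|U\|_{L^2}^2\le I_0.$$
Thus $-\mathsf E\langle E,U\rangle\le\sqrt{2vI_0}\,\|U\|_{L^2}$, and so
$$\|U\|_{L^2}\le\|\bar H-\hat H_G\|_{L^2}+2\sqrt{2vI_0}.$$
The posterior mean is at least as accurate as $\hat H_{G'}$. Two applications of the triangle inequality finish the proof. ∎

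**Step 4: The held-out statistic.** Put $\phi(t)=\mathsf E\,\mathsf Q(t+\sigma Z)$ and $\kappa=\mathsf E\phi'(Z)>0$, where $Z\sim\mathcal N(0,1/2)$. The function $\phi$ has bounded derivatives, and we apply it to real and imaginary parts separately. For a row vector $h$ and a pilot vector $x$, define
$$\mathcal M(h)=\sqrt K\,\mathsf E\big[\phi(hx/\sqrt K)\,x^H\big].$$
By Bessel's inequality, $\mathcal M$ is $C$-Lipschitz.

Let $\mathcal S=\{h:|h|^2=K,\ \max_k|h_k|\le\log K\}$. A Taylor expansion in $x_k$ and the central limit theorem give, uniformly on $\mathcal S$,
$$\mathcal M(h)_k=(\kappa+o(1))h_k+O(|h_k|^2/\sqrt K).$$
A row of $H$ has distance $o(\sqrt K)$ from $\mathcal S$ in $L^2$. Hence $\mathcal M(h)=\kappa h+o(\sqrt K)$ both on $\mathcal S$ and, in $L^2$, for the rows of $H$.

The average of $\sqrt K\,y_tx_t^H/\kappa$ over the retained pilots thus has squared bias $o(K^2)$ and variance at most $CNK/\beta_{\sf t}$. Let $\check H$ be obtained by moving each of its rows to a nearest point of $\mathcal S$. Then
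$$\mathsf E\|\check H-H\|_F^2\le CNK/\beta_{\sf t}+o(K^2).\tag{22}$$

Now define
$$H_{\sf v}=\check H+\frac{\sqrt K}{\kappa T_{\sf v}}\Big(V-\phi(\check HX_{\sf v}/\sqrt K)\Big)X_{\sf v}^H.$$
Its conditional mean $\bar H$ is obtained by replacing $V$ with $\phi(HX_{\sf v}/\sqrt K)$. The matrix $X_{\sf v}$ is independent of $(H,\check H)$. Averaging $\bar H-H$ over $X_{\sf v}$ gives
$$\check H-H+\big(\mathcal M(H)-\mathcal M(\check H)\big)/\kappa,$$
which has $L^2$ norm $o(K)$. Since $\phi$ is Lipschitz, the variance over $X_{\sf v}$ is at most $C(K/T_{\sf v})\|\check H-H\|_F^2$. Therefore
$$\mathsf E\|\bar H-H\|_F^2\le\frac{CNK}{\delta\beta_{\sf t}^2}+o(K^2).\tag{23}$$

When $\delta\beta_{\sf t}\ge1$, the event $\|X_{\sf v}\|^2>CT_{\sf v}$ has exponentially small probability for a suitable $C$. On that event, redefine $H_{\sf v}=\check H$, which preserves (23). Given $(H,\mathcal A)$, the entries of $V$ are bounded and independent. Hoeffding's lemma then verifies the hypothesis of Lemma 2 with $v=C/(\delta\beta_{\sf t})$.

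**Step 5: Conclusion.** Lemma 2, together with (20), (22) and (23), gives
$$\limsup_K\sqrt{\beta\,\mathsf{mse}(H)}\le\limsup_K\sqrt{\frac{\beta\,\mathsf E\|H-\hat H_G\|_F^2}{NK}}+C\sqrt{\frac{\beta\epsilon^{-2}}{\delta\beta_{\sf t}^2}}.$$
Choose $\epsilon^{-2}=\beta_{\sf t}\beta^{-1/8}$. Then
$$\frac{\beta\epsilon^{-2}}{\beta_{\sf t}^2}=\frac{\beta^{7/8}}{\beta_{\sf t}}\to0,\qquad \beta^3\epsilon^8=\Big(\frac{\beta^{7/8}}{\beta_{\sf t}}\Big)^4\to0.$$
Since $\theta>0$ or $\lambda>1$, the integrand in (21), multiplied by $\beta$, stays bounded on the support. The upper limit of $\beta\,\mathsf{mse}(H)$ is therefore at most $\Gamma(\theta)/(1-\delta)$. Let $\delta\to0$. ∎

## Appendix E: Proof of Proposition 4

Put $\ell(f)=\theta J+(1-\theta)f$, and take $\epsilon^{-2}=\eta\beta$ with $\eta>0$ fixed. Repeat Appendix D with $H_0$ included in $\mathcal A$. The remaining hint then carries only $o(K^2)$ nats. Combining the result with (19) gives, in the long-block limit,
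$$\beta\,\mathsf{mse}_\epsilon\longrightarrow\int\frac{\nu({\rm d}f)}{\eta+\ell(f)}.$$

Apply the information identity of [12] to the observation $H_0$, with and without $(\tilde Y,X_{\sf t})$. Subtracting and integrating over the SNR gives
$$\frac{I(H;\tilde Y\mid X_{\sf t})}{NK}=\log\beta-\int_{1/\beta}^1\beta\,\mathsf{mse}_\epsilon\,{\rm d}\eta+\int_1^\infty\Big(\frac1\eta-\beta\,\mathsf{mse}_\epsilon\Big){\rm d}\eta.$$
For large $K$, (22) bounds the first integrand by $C/\theta$. By (18), the second lies between $0$ and $C/\eta^2$. Applying Fatou's lemma to the upper and lower limits yields
$$\frac{I(H;\tilde Y\mid X_{\sf t})}{NK}-\log\beta\longrightarrow\int\log\ell(f)\,\nu({\rm d}f).$$

If the data are also known, every column is a pilot, and the same argument gives the limit $\log J$. Finally, the chain rule gives
$$I(X_{\sf d};\tilde Y\mid H,X_{\sf t})-I(X_{\sf d};\tilde Y\mid X_{\sf t})=I(H;\tilde Y\mid X)-I(H;\tilde Y\mid X_{\sf t}).$$
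Subtracting the two limits proves the proposition. ∎
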